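# The Price of an Unknown Operator in Monotone Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ out of $n$ arms from full-bandit feedback, when the mean reward of a set is an unknown monotone function with values in $[0,1]$. We ask how much is lost by not knowing this function. The benchmark is the best learner that knows the entire instance except for the labels of the arms, sees standard Gaussian noise, and must succeed with probability $1/2$. We give one algorithm that competes with this benchmark for every ordered weighted average of the arm means, including the maximum, the minimum and all order statistics. With probability $1-\delta$, it comes within $1/\sqrt T$ of the value that the benchmark reaches in $T$ plays, using $T\cdot\mathrm{poly}(k,\log(nT/\delta))$ plays. For a general monotone reward the overhead is multiplied by $\kappa^2$, where the *distortion* $\kappa$ measures how far the reward is from a sum of functions of order statistics. This factor is necessary in the worst case, up to $\mathrm{poly}(k,\log n)$, when $k\ge2$, $n\ge4k$ is even and $4\le\kappa^2\le\binom{n/2}{k-1}$. Our guarantees are for the fixed-budget and anytime settings: the algorithm does not certify its output.

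## 1. Introduction

**Problem Motivation** In a combinatorial bandit with full-bandit feedback, a learner repeatedly plays $k$ of $n$ arms and sees one noisy number. Wagde and Saha [13] proposed a model whose only structural assumption is that better arms make better sets. Their aim was to find a good set without knowing the operator that aggregates the arms, whether it is a maximum, a minimum or another order statistic. We address the question behind this aim: *how many extra samples does it cost not to know the operator?*

**Limitations of Uniform Comparisons** The algorithm of [13] compares two arms by completing both with the same uniformly random set of $k-1$ arms. We call such a set a *context*. Uniform contexts can be very uninformative. For the minimum of evenly spaced means, the bound of [13] is at least $n^2\binom{n-2}{k-1}^2$, although $O(kn^3\log n)$ plays suffice when the operator is known (Remark 6). Informative contexts exist, but they must be built from arms found by earlier comparisons. Moreover, [13] treats only exact identification and leaves positive error tolerances open.

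**Applications** A storage request waits for its slowest server, a quorum waits for its $j$-th fastest member, and a slate is judged mostly by its best items. A designer may know that better components help without knowing the weight that each position carries.

**Related Work** A comparison table appears in Appendix A.

The "CSAR" algorithm [11] handles linear rewards. The "DART" algorithm [3] handles bi-Lipschitz rewards, a condition that order statistics generally fail. "SEEKS-IC" [13] needs only strict monotonicity, but its bound depends on gaps under uniform contexts. We know of no earlier guarantee that competes, instance by instance, with a learner that knows a non-linear operator.

Our benchmark follows order-oblivious instance optimality [2]. For single-arm feedback, random relabeling is used in [6, 12] and recently in [14]. The closest results concern $k=1$. Katz-Samuels and Jamieson [10] and Zhao et al. [15] bound the cost of finding a good arm without certifying it. We borrow their use of subsamples of every size, and the two-arm exchange argument of [12].

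Testing items against a reference group that sits at a threshold comes from threshold group testing [5, 9]; see [7] for general test functions. Comparing players through witness teams appears in [8], and tournaments with imprecise comparisons appear in [4]. Our hard instances are in the spirit of cheat sheets in query complexity [1].

**Our Contributions**

- We give one efficient algorithm for all ordered weighted averages of the means. It is instance-optimal against the Gaussian benchmark up to a factor $\mathrm{poly}(k,\log(nT/\delta))$ in plays and an additive $1/\sqrt T$ in value (Theorem 4).
- We extend this to every monotone reward of finite distortion $\kappa$, at an extra factor $\kappa^2$. An anytime version handles all error tolerances at once, without knowing $\kappa$ (Corollary 5).
- We prove that the factor $\kappa^2$ is necessary in the range stated in the abstract (Theorem 7). Under monotonicity alone, the price of not knowing the operator can therefore be exponential in $k$.

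## 2. Problem Formulation

Let $1\le k<n$. In the analysis we name arms by their ranks $1,\dots,n$, with $1$ the best. A learner sees only labels, which are an unknown permutation of the ranks. Playing a $k$-set $S$ returns $Y=F(S)+\eta$, where $F(S)\in[0,1]$. We write $S_{(1)}<\dots<S_{(k)}$ for the elements of $S$, and $C+x$ for $C\cup\{x\}$.

**Assumption 1 (Monotonicity)** *$F(C+x)\ge F(C+y)$ whenever $x<y$ and $C$ is a $(k-1)$-set avoiding both.*

**Assumption 2 (Noise)** *The noise terms are independent, centered and $1$-sub-Gaussian.*

Thus $[k]$ is an optimal set. We call $F$ *strictly* monotone if the inequality in Assumption 1 is always strict.

A *$(j,m)$-demotion* replaces the arm $S_{(j)}=m$ of a set $S$ by $m+1\notin S$. Its *loss* is the resulting decrease in $F$.

**Definition 1 (Distortion)** *Let $w_{j,m}$ be the smallest loss of a $(j,m)$-demotion, or $0$ if there is none. The distortion of $F$ is the least $\kappa\ge1$ such that, for all $j$ and $m$, every $(j,m)$-demotion loses at most $\kappa w_{j,m}$.*

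Let $\mu_1\ge\dots\ge\mu_n$ be the arm means.

- Every ordered weighted average $F(S)=\sum_j\omega_j\mu_{S_{(j)}}$ with $\omega_j\ge0$ has $\kappa=1$. So does $\sum_jf_j(\mu_{S_{(j)}})$ for any nondecreasing functions $f_j$.
- A monotone reward that is $U$-bi-Lipschitz in the sense of [3] has $\kappa\le U^2$.
- Every strictly monotone reward has finite distortion.

**Definition 2 (Informed Value)** *Let the labeling be uniformly random and the noise standard Gaussian. Then $v_T(F)$ is the largest $v$ such that some learner, designed with full knowledge of $F$, makes $T$ plays and returns a set of value at least $v$ with probability at least $1/2$.*

**Problem Objective:** Without knowing $F$, return a set of value nearly $v_T(F)$ using not many more than $T$ plays.

## 3. From a Library of Sets to Relative Feedback

### 3.1. Preliminaries

A *cell* is a pair $(j,m)\in[k]\times[n]$, and its weight is $w_{j,m}$. A set $S$ *hits* the cell if $S_{(j)}\le m$. Put
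$$\phi_j(x)=\sum_{m\ge x}w_{j,m}.$$

A *library* $\mathcal L$ is a nonempty collection of $k$-sets. Its coordinatewise best and worst sets $S^+$ and $S^-$ are given by
$$S^+_{(j)}=\min_{S\in\mathcal L}S_{(j)},\qquad S^-_{(j)}=\max_{S\in\mathcal L}S_{(j)}.$$
A cell is *open* if some member of $\mathcal L$ hits it and another does not, that is, if $S^+_{(j)}\le m<S^-_{(j)}$. The *score* of arm $x$ is
$$\psi(x)=\sum_{(j,m)\text{ open},\ m\ge x}w_{j,m}.$$
Scores are nonincreasing in $x$. Enlarging the library can only increase $\psi(x)-\psi(y)$ for $x<y$. None of these quantities is known to the algorithm.

### 3.2. Bounding the Error of a Comparison

The subroutine Walk-Compare (WC) turns a library into a pairwise comparison. It uses a confidence parameter $\Lambda$.

**Theorem 3 (Accuracy of Walk-Compare)** *Under Assumptions 1 and 2, let $x<y$ and $0<\gamma\le1$. Then $\mathrm{WC}(x,y,\mathcal L,\gamma)$ makes $O(k^6|\mathcal L|^2\Lambda/\gamma^2)$ plays. With probability at least $1-2e^{-\Lambda}$, it does not declare that $y$ beats $x$, and it declares that $x$ beats $y$ if $\psi(x)-\psi(y)\ge\gamma$.*

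**Proof Sketch:** Walk through the library one swap at a time. Every open cell is crossed at some step. That step supplies a context in which the cell distinguishes arms on its two sides. The full proof is in Appendix A.4.

## 4. Algorithm

Our algorithm, "Library-Select" (LS), alternates between using the library to find good arms and using good arms to improve the library. Pseudocode is in Appendix A.3.

**Algorithm 1, "Walk-Compare",** is the comparison of Theorem 3.

**Algorithm 2, "Duel",** decides which of two sets has the better $j$-th arm. It uses the two sets as its own library, so it can detect cells that are not yet open.

**Algorithm 3, "Filter",** takes a random sample of arms and removes inferior ones at increasing accuracy. It stops when the next stage would be too expensive. Each intermediate set is recorded as a *pool*.

**Algorithm 4, "Library-Select",** draws candidate sets from the pools, holds tournaments among them, and adds the winners to the library. It also runs a mirrored search for bad sets, because opening a cell requires a set on each side of it. Finally, it merges the library into one set.

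## 5. Theoretical Analysis

### 5.1. Sample Complexity of Library-Select

**Theorem 4 (Performance of LS)** *There is an absolute constant $c$ with the following property. Given $n$, $k$, an integer $N\ge1$ and $\delta\in(0,1/2]$, LS makes at most*
$$N\,\big(k\ln(2nN/\delta)\big)^c$$
*plays. Under Assumptions 1 and 2, for every $F$ of finite distortion $\kappa$ and every labeling, with probability at least $1-\delta$ its output satisfies*
$$F(\hat S)\ \ge\ v_T(F)-\frac{\kappa}{\sqrt N}\qquad\text{for every integer }1\le T\le N/\kappa^2 .$$

The running time obeys the same bound with $N+n$ in place of the leading factor $N$. Some additive slack is unavoidable: for $n=2$, a blind guess is already optimal with probability $1/2$.

**Proof Sketch:** After $\mathrm{poly}(k,\Lambda)$ rounds, some round has barely improved the pools that the library can produce. Freeze all cells that are not open after this round, obtaining a reward $F_0$. The main step, Lemma 12, shows that no learner facing $F_0$ hits a cell much more often than our candidates do. The tournaments then imply that the learner almost never plays a set on which $F$ and $F_0$ differ noticeably. It therefore behaves on $F$ as on $F_0$, and cannot get much beyond $F(S^+)$.

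Let $T_\epsilon(F)$ be the least $T\ge1$ with $v_T(F)\ge F([k])-\epsilon$.

**Corollary 5 (Anytime Guarantee)** *In the setting of Theorem 4, there is an algorithm with inputs $n,k,\delta$ only, for which the following holds with probability at least $1-\delta$. For every $\epsilon\in(0,1]$, all its recommendations after*
$$B\,\big(k\ln(2nB/\delta)\big)^{O(1)}\ \text{ plays},\qquad B=\kappa^2\big(T_\epsilon(F)+\epsilon^{-2}\big),$$
*are $2\epsilon$-optimal.*

**Proof** For $s=1,2,\dots$, run LS with $N=2^s$ and failure probability $\delta2^{-s}$, and recommend the latest output. With probability at least $1-\delta$ all runs succeed. Every run with $N\ge B$ then returns a $2\epsilon$-optimal set. ■

**Remark 6** *Let $F(S)=\min_{i\in S}\mu_i$ with $\mu_i=1-i/n$.*

- *Only the context $[k-1]$ distinguishes arms $k$ and $k+1$. Their gap in [13] is therefore $1/\big(n\binom{n-2}{k-1}\big)$, and the bound there includes its inverse square.*
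- *An informed learner can scan the arms, keeping the best $k$ so far. Among $k+1$ arms, dropping the worst is better than any other choice by at least $1/n$. Hence $T_0(F)=O(kn^3\log n)$.*
- *LS with $N=\max\{T_0(F),4n^2\}$ returns exactly $[k]$ in $n^3\,\mathrm{poly}(k,\log(n/\delta))$ plays, without knowing the operator.*

### 5.2. The Dependence on Distortion Is Necessary

**Theorem 7 (Lower Bound)** *Let $k\ge2$, let $n\ge4k$ be even, and let $\kappa\ge2$. There is a family of strictly monotone rewards of distortion at most $\kappa$, and a budget $T=O(k^2n^5\log n)$, with the following property. Suppose that one learner, under standard Gaussian noise, returns a set of value at least $v_T(F)-1/\sqrt T$ with probability at least $1/2$, for every member $F$ and every labeling. Then its worst-case number of plays is*
$$\Omega\left(\frac{T}{k^3\log n}\,\min\left\{\kappa^2,\binom{n/2}{k-1}\right\}\right).$$

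Theorem 4 with $N=\lceil\kappa^2T\rceil$ meets this requirement. The two theorems therefore match up to $\mathrm{poly}(k,\log n)$ whenever $\kappa^2\le\binom{n/2}{k-1}$.

## 6. Conclusion

For ordered weighted averages of the means under Gaussian noise, knowing the operator and all the means saves only a factor polynomial in $k$ and in logarithms, up to the slack $1/\sqrt T$. For general monotone rewards, the worst-case saving is governed by the square of the distortion.

**Future Work:** The exponent $c$ is large and we have not optimized it, so specialized algorithms remain preferable for linear rewards. We do not treat cumulative regret or certified stopping. Expected order statistics of *random* arm outcomes are covered only when they are monotone, and then only through their distortion, which can be large.

## Appendix A. Supplementary Material

| Algorithm | Reward | Guarantee |
|---|---|---|
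| LS (Theorem 4) | monotone, distortion $\kappa$ | value $v_T(F)-1/\sqrt T$ in $\kappa^2T\,\mathrm{poly}(k,\log(n\kappa T/\delta))$ plays, uncertified |
| SEEKS-IC [13] | strictly monotone | certified exact identification, in terms of uniform-context gaps |
| DART [3] | monotone, bi-Lipschitz | worst-case regret bound |
| CSAR [11] | linear | certified identification and regret bounds |

Table 1: Guarantees for top-$k$ selection with full-bandit feedback.

### A.1. Elementary Facts

Let
$$W(S,S')=\sum_j|\phi_j(S_{(j)})-\phi_j(S'_{(j)})|.$$
This is the weight of the cells hit by exactly one of $S$ and $S'$.

Suppose that $S_{(j)}\le S'_{(j)}$ for all $j$. Transform $S$ into $S'$ by demoting position $k$ to its target, then position $k-1$, and so on. Each cell counted by $W$ is crossed once, so
$$W(S,S')\le F(S)-F(S')\le\kappa W(S,S').\tag{1}$$
For arbitrary sets, comparing both with their coordinatewise minimum gives
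$$|F(S)-F(S')|\le\kappa W(S,S').\tag{2}$$
Applying (1) to the best and worst sets shows that the total weight is at most $1$. Hence $\phi_j$ and $\psi$ take values in $[0,1]$. For $x<y$, we also have
$$W(C+x,C+y)=\sum_{m=x}^{y-1}w_{|C\cap[m]|+1,\,m}.\tag{3}$$

**Mirroring.** Reverse the ranks and replace $F$ by $1-F$. This preserves monotonicity and distortion. For $m<n$, cell $(j,m)$ becomes $(k+1-j,n-m)$, with the same weight and openness. The sets $S^+$ and $S^-$ exchange roles, and absolute score differences are unchanged. Every statement below therefore has a mirrored version.

### A.2. Parameters and Change of Measure

Let $\Lambda=\lceil C_0\ln(2nN/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $M=2^L$ be the least power of two that is at least $N(k\Lambda)^{10}$. In particular, $\Lambda\ge L+1$ and $\Lambda\ge\lceil\log_2n\rceil+3$. Set
$$K=128k^2,\quad \epsilon_u=\sqrt{2^u/M},\quad \beta=\frac1{10k},\quad I_0=\frac1{4800k^3\Lambda},\quad \xi=e^{-6k\Lambda}.$$

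**Lemma 8 (Change of Measure)** *Consider a learner that makes a bounded number of plays under standard Gaussian noise, possibly stopping early. Let $\mathbb P$ and $\mathbb P'$ be the laws of its transcript, including its internal randomness, under mean functions $f$ and $f'$. Let $I=\sum_t(f-f')^2(S_t)$. Every event $A\subseteq\{I\le I_0\}$ satisfies*
$$\mathbb P(A)\le e^\beta\,\mathbb P'(A)+\xi.$$

**Proof** Under $\mathbb P$, the log-likelihood ratio is $Z+I/2$, where $Z=\sum_t(f-f')(S_t)\eta_t$. Since $I_0\le\beta$, it exceeds $\beta$ on $A$ only if $Z>\beta/2$. For every $\lambda$, we have $\mathbb E\,e^{\lambda Z-\lambda^2I/2}=1$. Markov's inequality with $\lambda=\beta/(2I_0)$ gives
$$\mathbb P(Z>\beta/2,\ I\le I_0)\le e^{-\beta^2/(8I_0)}=\xi.\qquad■$$

### A.3. Algorithms

A *knockout* is a balanced single-elimination tournament. When a match has no unique winner, either entrant may advance.

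**Algorithm 1: Walk-Compare, $\mathrm{WC}(x,y,\mathcal L,\gamma)$**

1. Join the sets of $\mathcal L$ by a walk of at most $k|\mathcal L|$ single swaps.
2. For each step, let $Z$ be the union of its two sets, and list all $(k-1)$-subsets of $Z\setminus\{x,y\}$. Let $q\le k^3|\mathcal L|$ be the length of the whole list. If $q=0$ or $x=y$, return no verdict.
3. For each listed $C$, play $C+x$ and $C+y$ each $\lceil16q\Lambda/\gamma^2\rceil$ times. Let $X$ be the sum over the list of the first empirical mean minus the second.
4. Declare that $x$ beats $y$ if $X\ge\gamma/2$, and that $y$ beats $x$ if $X\le-\gamma/2$. Otherwise return no verdict.

**Algorithm 2: $\mathrm{Duel}(S,S',j,\gamma)$**

1. Call $\mathrm{WC}(x,y,\{S,S'\},\gamma)$ for all $x\in S$ and $y\in S'$.
2. A set wins if at least $j$ of its arms each beat at least $k-j+1$ arms of the other set.

**Algorithm 3: $\mathrm{Filter}(V,g,\mathcal L)$**

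Set $Q\leftarrow V$ and $\gamma\leftarrow1$, and record $Q$ as a pool. While $g\le|Q|\le32K\Lambda^2M\gamma^2$, do the following, using $\mathrm{WC}(\cdot,\cdot,\mathcal L,\gamma)$ for all comparisons.

1. Choose $g$ *leaders* by $g$ successive knockouts, each among the arms of $Q$ not yet chosen.
2. Compare every arm of $Q$ with every leader. Delete the arms beaten by all $g$ leaders.
3. Record $Q$ as a pool and halve $\gamma$.

**Algorithm 4: Library-Select, $\mathrm{LS}(n,k,N,\delta)$**

1. Start with a library $\mathcal L$ containing one arbitrary $k$-set.
2. Run $18k^2\Lambda^2+1$ rounds. In each round, perform (a) and (b) once with rewards $Y$ and once with mirrored rewards $1-Y$. Then add all knockout winners from (b) to $\mathcal L$.
   - **(a)** For each $\rho\in\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, draw $\Lambda$ independent samples $V$, each containing every arm independently with probability $\rho$. Run $\mathrm{Filter}(V,g,\mathcal L)$ for each $V$ and each $g\in[3K]$.
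   - **(b)** Consider every ordered pair of pools $Q',Q$ from (a), every $0\le a\le\min\{k,|Q'|\}$, every $j\in[k]$ and every $0\le u\le L$. Fix a set $A$ of $a$ arms from $Q'$. Draw $6\Lambda2^u$ independent candidates, each consisting of $A$ and a uniform $(k-a)$-subset of $Q\setminus A$. If $Q\setminus A$ is too small, take all of it and pad arbitrarily. Hold a knockout among the candidates using $\mathrm{Duel}(\cdot,\cdot,j,\epsilon_u/(2\Lambda))$.
3. Let $V_0$ be the union of the library sets. Starting with no stored verdicts, repeat the following.
   - Order $V_0$ consistently with the stored verdicts, winners first. If this is impossible, return any set.
   - Let $\hat S$ be the first $k$ arms, and add it to $\mathcal L$.
   - Call $\mathrm{WC}(x,y,\mathcal L,M^{-1/2})$ for all $x,y\in V_0$, and store the verdicts. If none is new, return $\hat S$.

### A.4. Performance Guarantees of the Subroutines

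**Proof of Theorem 3** The play count is immediate. Fix an open cell $(j,m)$ with $x\le m<y$. At some step of the walk, one set has $j$ arms in $[m]$ and the other has $j-1$. Their union $Z$ has $j$ arms in $[m]$ and $k+1-j$ arms outside it.

Delete one arm from each side, choosing $x$ and $y$ whenever they are present. The result is a listed context $C$ with $|C\cap[m]|=j-1$. Summing (1) and (3) over the list therefore gives
$$\mathbb EX\ge\psi(x)-\psi(y)\ge0.$$
The error $X-\mathbb EX$ is sub-Gaussian with variance proxy at most $\gamma^2/(8\Lambda)$. Its magnitude is below $\gamma/2$ with probability at least $1-2e^{-\Lambda}$, and both conclusions then follow. ■

Call an invocation of WC *accurate* if the conclusion of Theorem 3 holds. The rest of this subsection describes what happens when all calls are accurate.

**Lemma 9 (Duels and Knockouts)** *If $S$ wins $\mathrm{Duel}(S,S',j,\gamma)$, then $S_{(j)}<S'_{(j)}$. If $\phi_j(S_{(j)})-\phi_j(S'_{(j)})\ge\gamma$, then $S$ wins. A knockout of depth $d$ at accuracy $\gamma$ returns an entrant within $d\gamma$ of the best, measured by $\psi$ for arms and by $\phi_j(S_{(j)})$ for sets.*

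**Proof** An arm that beats $k-j+1$ arms of $S'$ is better than $S'_{(j)}$. This proves the first claim.

For the second, all cells $(j,m)$ with $S_{(j)}\le m<S'_{(j)}$ are open for the library $\{S,S'\}$. Hence each of the best $j$ arms of $S$ beats each of the worst $k-j+1$ arms of $S'$.

Finally, the entrant that advances from any match is within $\gamma$ of the better one. ■

Fix a library. For $1\le i\le r<n$, define
$$c(i,r)=\sum_{x=1}^n\big(\psi(i)-\psi(x\vee(r+1))\big)^{-2},$$
where $\vee$ denotes maximum and $0^{-2}=\infty$. For $1\le i\le r\le n$, call $(i,r)$ *affordable* if $r=n$ or $c(i,r)\le Mi$.

**Lemma 10 (Performance of Filter)** *Let $(i,r)$ be affordable. Except with probability $2^{-\Lambda}$ over the samples $V$, step 2(a) records a pool $Q\subseteq[r]$ such that either*

1. *$[i]\subseteq Q$, or*
2. *$i>2K$, $\ |Q\cap[i]|\ge96k^2$, and $|Q\cap[i]|/|Q|\ge(1-\frac1{2k})\,i/r$.*

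**Proof** Take the largest $\rho$ with $\rho i\le2K$. Either $\rho=1$, or both $i>2K$ and $\rho i>K$. Call a sample $V$ *typical* if
$$\big||V\cap[z]|-\rho z\big|\le\frac{\rho z}{4k}\quad\text{for }z\in\{i,r\},$$
and, when $r<n$, the terms of $c(i,r)$ indexed by $V$ sum to at most $8KM$.

Each size condition holds surely if $\rho=1$. Otherwise it fails with probability at most $16k^2/K=1/8$, by Chebyshev's inequality. The last condition fails with probability at most $1/4$, by Markov's inequality. So some sample is typical, except with probability $2^{-\Lambda}$.

Fix a typical $V$ and let $g=|V\cap[i]|\in[3K]$. By the size conditions, it suffices to find a recorded pool with
$$V\cap[i]\subseteq Q\subseteq V\cap[r].$$
If $r=n$, the initial pool works. Otherwise let $\Delta=\psi(i)-\psi(r+1)>0$.

No arm of $V\cap[i]$ is ever deleted, since fewer than $g$ arms of $V$ are better than it. Each of the $g$ knockouts therefore includes an arm of $[i]$. By Lemma 9, every leader has score at least $\psi(i)-(\Lambda-1)\gamma$. Thus every survivor $x$ of stage $\gamma$ satisfies
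$$\psi(i)-\psi(x)<\Lambda\gamma.\tag{4}$$

Let $\gamma^*$ be the first accuracy with $\Lambda\gamma^*\le\Delta$. Before any stage $\gamma\ge\gamma^*$, we have $\Delta\le2\Lambda\gamma$. We also have $\psi(i)-\psi(x)\le2\Lambda\gamma$ for all $x\in Q$, by (4) or because $\gamma=1$. So every $x\in Q$ contributes at least $(2\Lambda\gamma)^{-2}$ to a sum that is at most $8KM$. Hence $|Q|\le32K\Lambda^2M\gamma^2$, and the stage is executed. After stage $\gamma^*$, (4) gives $Q\subseteq[r]$. ■

We next define the hit probability that these pools guarantee. For $j\le m\le n$:

- let $r$ be the least integer $r\ge m$ for which $(m,r)$ is affordable;
- let $a^*$ be the largest $i\le m$ for which $(i,m)$ is affordable, or $0$ if there is none, and put $a=\min\{a^*,j\}$;
- let $h(j,m)$ be the probability that a uniform $k$-subset of $[r\vee k]$ containing $[a]$ hits $(j,m)$.

Since $h(j,n)=1$, we can define the *barriers*
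$$b_{j,u}=\min\{m\ge j:\ h(j,m)\ge2^{-u}\}-1,\qquad 0\le u\le L.$$
Enlarging the library preserves affordability, so it can only decrease $r$ and increase $a$. Neither change decreases $h$. Thus barriers never increase.

**Lemma 11 (Performance of One Round)** *Let $b_{j,u}$ be a barrier at the start of a round, and suppose that the pools of Lemma 10 are recorded for all affordable pairs. Except with probability $e^{-\Lambda}$ over the candidates, the library at the end of the round satisfies*
$$\phi_j(S^+_{(j)})\ge\phi_j(b_{j,u}+1)-\epsilon_u.\tag{5}$$

**Proof** Put $m=b_{j,u}+1$, with $r,a^*,a$ as above. Let $Q$ be the pool for $(m,r)$. If $a>0$, let $Q'$ be the pool for $(a^*,m)$, which lies in $[m]$ and has at least $a$ arms. If $a=0$, take any $Q'$. In both cases $A\subseteq[m]$. We claim that each candidate hits $(j,m)$ with probability at least $h(j,m)/6$.

**Case 1: $[m]\subseteq Q$.** If $|Q|<k$, the candidate contains $[m]$ and hits surely. Otherwise it is drawn as in the definition of $h$, from a population with no more arms outside $[m]$. Its hit probability is at least $h(j,m)$.

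**Case 2: the second alternative of Lemma 10 holds.** Draw the $k-a$ arms one at a time. In the definition of $h$, each falls in $[m]$ with conditional probability at most $p=\min\{1,m/(r-k)\}$. For our candidate, that probability is at least
$$\frac{|Q\cap[m]|-k}{|Q|}\ge\Big(1-\frac3{4k}\Big)\frac mr\ge\vartheta p,\qquad \vartheta=\Big(1-\frac3{4k}\Big)\Big(1-\frac1{4k}\Big),$$
where we used $r>4k^2$. Keep each success of a $\mathrm{Bin}(k-a,p)$ variable independently with probability $\vartheta$. All successes are kept with probability at least $\vartheta^k\ge3/16$. So the hit probability is at least $3h(j,m)/16$.

This proves the claim. Since $h(j,m)\ge2^{-u}$, one of the $6\Lambda2^u$ candidates hits $(j,m)$, except with probability $e^{-\Lambda}$. The knockout has depth at most $2\Lambda$, and Lemma 9 gives (5). ■

### A.5. No Learner Hits a Cell Much More Often

**Lemma 12 (Hitting Bound)** *Fix a library, and let $F_0$ be any function on $k$-sets with*
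$$|F_0(C+x)-F_0(C+y)|\le\kappa|\psi(x)-\psi(y)|\tag{6}$$
*for all arms $x,y$ and contexts $C$ avoiding them. Let any learner play $S_1,\dots,S_{T'}$ against $F_0$, with a uniform labeling, standard Gaussian noise and $\kappa^2T'\le2N$. Let $j\le m\le m^*\le n$ with $m^*\le(1+\frac1{8k})m$. Then there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le1/(100k\Lambda)$ such that, for every $t$,*
$$\mathbb P\big(\mathcal E,\ S_t\text{ hits }(j,m^*)\big)\le6h(j,m).$$

**Proof** Let $a$ and $r$ be as in the definition of $h=h(j,m)$. We may assume that $h<1/6$. Then $a=a^*<j$, $r>m$ and $r>k$. A union bound on drawing an arm from $(m,r]$ gives $h\ge1-k(r-m)/r$. Consequently
$$D:=r-m^*\ge\frac{5r}{6k}-\frac r{8k}\ge\frac r{2k}.\tag{7}$$
Call the $G=m^*-a$ arms in $(a,m^*]$ *targets*, and the $D$ arms in $(m^*,r]$ *decoys*.

We will repeatedly exchange the ranks $x,y$ of two labels. This preserves the uniform distribution on labelings. It changes the mean of a played set only if the set contains exactly one of the two labels, and then by at most $\kappa|\psi(x)-\psi(y)|$. Each time, we apply Lemma 8 to a labeling and its exchanged version, and average over labelings.

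**Step 1: every target $i$ has $c(i,r-1)\ge Mi/4$.**

By the minimality of $r$, we have $c(m,r-1)>Mm$.

If $i\ge m$, then $c(i,r-1)\ge c(m,r-1)$, which suffices.

If $i<m$ and $\psi(i)-\psi(m)\le\psi(m)-\psi(r)$, then for every $x$,
$$\psi(i)-\psi(x\vee r)\le2\big(\psi(m)-\psi(x\vee r)\big).$$
Hence $c(i,r-1)\ge c(m,r-1)/4$, which again suffices.

In the remaining case,
$$\psi(x\vee(m+1))-\psi(x\vee r)\le\psi(m)-\psi(r)<\psi(i)-\psi(x\vee(m+1)).$$
Hence $c(i,r-1)\ge c(i,m)/4$. This exceeds $Mi/4$, because $i>a^*$ makes $(i,m)$ unaffordable.

**Step 2: few arms are played often.**

Let $n_x$ be the number of played sets that contain $x$. For a target $i$, put
$$\tau_i=\frac{I_0}{2\kappa^2(\psi(i)-\psi(r))^2}\in(0,\infty].$$
These thresholds are nondecreasing in $i$. We claim that for every $x\in[i,r]$,
$$\mathbb P(n_x>\tau_i)\le p_i:=\frac{128k^2\Lambda N}{I_0Mi}+2\xi.\tag{8}$$

Assume that $\tau_i<\infty$. Summing a harmonic series gives
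$$c(i,r-1)\le(1+\ln n)\max_{z\ge r}\frac z{(\psi(i)-\psi(z))^2}.$$
By Step 1, some $z\ge r$ has $z/(\psi(i)-\psi(z))^2\ge Mi/(4\Lambda)$. Put
$$\tau=\frac{I_0}{2\kappa^2(\psi(i)-\psi(z))^2}\le\tau_i,\qquad J=z-i+1.$$
By (7), $J\ge z/(2k)$. Thus $\tau J\ge I_0Mi/(16k\kappa^2\Lambda)$.

For $y\in[i,z]$, let $A_y$ be the event that the count of $x$ exceeds $\tau$ at some play, and that just before the first such play the count of $y$ is at most $\tau$. Stop the transcript after this play is chosen, before its reward is seen. On $A_y$, exchanging $x$ and $y$ has $I\le I_0$. After the exchange, the label whose count exceeds $\tau$ has rank $y$. Therefore
$$\mathbb P(A_y)\le e^\beta\,\mathbb P(n_y>\tau)+\xi.$$
At most $kT'/\tau$ arms ever have count above $\tau$. Summing over $y$ gives
$$(J-kT'/\tau)\,\mathbb P(n_x>\tau)\le2kT'/\tau+J\xi.$$
It follows that $\mathbb P(n_x>\tau)\le4kT'/(\tau J)+2\xi$, this bound being trivial if $kT'/\tau>J/2$. This proves (8).

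**Step 3: the event $\mathcal E$.**

Let $\theta=\beta D/(k+1)$. Let $\mathcal E$ be the event that, for every target $i$,

- $n_i\le\tau_i$, and
- at most $\theta$ arms $x\in(a,r]$ have $n_x>\tau_i$.

If the first condition holds for all targets, only arms $x\ge i$ can contribute to the second. Also $r/\theta\le40k^3$ by (7). So (8) and Markov's inequality give
$$\mathbb P(\mathcal E^c)\le41k^3\sum_ip_i=O\big(k^8\Lambda^3N/M+k^3n\xi\big)\le\frac1{100k\Lambda}.$$

**Step 4: switching targets with decoys.**

Fix $t$ and $0\le q\le\min\{k,G+D\}$. Let $B_g$ be the event that $\mathcal E$ holds and that $S_t$ contains exactly $g$ targets and $q-g$ decoys. Let
$$\chi_g=\binom Gg\binom D{q-g}\Big/\binom{G+D}q$$
be the hypergeometric probabilities. On their support, $\chi_g\ge n^{-k}$, and we put $R_g=\mathbb P(B_g)/\chi_g$.

Let $g$ and $g-1$ both lie in the support. For a target $i$ and a decoy $y$, consider the event
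$$B_g\cap\{i\in S_t,\ y\notin S_t,\ n_y\le\tau_i\}.$$
On this event, exchanging $i$ and $y$ has $I\le I_0$ over the whole transcript. The exchange also preserves $\mathcal E$. Indeed, the new holder of rank $i$ has count at most $\tau_i$, the other targets are unchanged, and the multiset of counts in $(a,r]$ is unchanged. So the event has probability at most
$$e^\beta\,\mathbb P(B_{g-1},\ y\in S_t,\ i\notin S_t)+\xi.$$

On $B_g$, the number of decoys outside $S_t$ is
$$D-q+g\ge\max\{1,D-k\}\ge D/(k+1).$$
So for each target $i$, at most a fraction $\beta$ of them have $n_y>\tau_i$. Summing over $i$ and $y$ yields
$$(1-\beta)\,g(D-q+g)\,\mathbb P(B_g)\le e^\beta(q-g+1)(G-g+1)\,\mathbb P(B_{g-1})+n^2\xi.$$
Divide by $g(D-q+g)\chi_g=(q-g+1)(G-g+1)\chi_{g-1}$ to obtain
$$R_g\le e^{3\beta}\big(R_{g-1}+n^{k+2}\xi\big).$$
Iterating at most $k$ times gives, for all $g'\le g$ in the support,
$$R_g\le2R_{g'}+\frac1{k+1}.\tag{9}$$

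**Step 5: summing the tail.**

A set with $q$ arms in $(a,r]$ has at most $\min\{a,k-q\}$ arms in $[a]$. To hit $(j,m^*)$, it needs at least $g_0=j-\min\{a,k-q\}$ targets. Put
$$H_q=\sum_{g\ge g_0}\chi_g,\qquad P_q=\sum_g\mathbb P(B_g).$$
If $H_q<1/2$, then some $g'<g_0$ has $R_{g'}\le2P_q$. By (9),
$$\sum_{g\ge g_0}\mathbb P(B_g)\le H_q\Big(4P_q+\frac1{k+1}\Big).$$
This inequality is trivial if $H_q\ge1/2$. Summing over $q$ bounds the probability in the lemma by $5\max_qH_q$.

Let $h^*$ be the probability that $k-a$ draws without replacement from $(a,r]$ include at least $j-a$ targets. Then $H_q\le h^*$: add draws if $q\le k-a$, and discard $q-(k-a)$ draws otherwise.

Given the number of targets drawn, they form a uniform subset of $(a,m^*]$. If $m^*>m$, then $m\ge8k$, and the probability that one of them lies in $(m,m^*]$ is at most $k(m^*-m)/m^*\le1/8$. Hence $h\ge\frac78h^*$, and so $5h^*\le6h$. ■

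### A.6. Proof of Theorem 4

**Proof of the sample complexity.** Filter has $O(\Lambda)$ stages. The numbers of rounds, pools, knockouts in step 2(b) and library sets are therefore all $(k\Lambda)^{O(1)}$. Step 3 has at most $|V_0|^2$ iterations, since each iteration but the last stores a new verdict.

A call to WC at accuracy $\gamma$ thus costs $(k\Lambda)^{O(1)}/\gamma^2$ plays. The calls fall into three groups.

- A Filter stage makes at most $2g|Q|\le(k\Lambda)^{O(1)}M\gamma^2$ calls at accuracy $\gamma$.
- A knockout in step 2(b) makes at most $6k^2\Lambda2^u$ calls with $\gamma^2=2^u/(4\Lambda^2M)$.
- Step 3 makes $(k\Lambda)^{O(1)}$ calls with $\gamma^2=1/M$.

The total is $M(k\Lambda)^{O(1)}=N(k\Lambda)^{O(1)}$ plays, whether or not the calls are accurate. The number of calls obeys the same bound. Drawing and storing the samples $V$ adds $n(k\Lambda)^{O(1)}$ to the running time.

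**Proof of the correctness.** Take a union bound over Theorem 3 and Lemmas 10 and 11, each applied conditionally on the past. The total failure probability is at most $n^2N(k\Lambda)^{O(1)}2^{-\Lambda}\le\delta$. Assume that no failure occurs.

*Some round stalls.* Counting both orientations, there are at most $2k\Lambda$ barriers. Each is a nonincreasing integer in $[0,n]$. Each can therefore shrink by a factor greater than $1+\frac1{8k}$ at most $9k\Lambda$ times. So there is a round whose initial barriers $b$ and final barriers $b'$ all satisfy
$$b'\le b\le\Big(1+\frac1{8k}\Big)b'.\tag{10}$$
Let $S^\pm$, $\psi$ and $h$ refer to the library at the end of this round. We show that any fixed library satisfying (5) and (10) in both orientations has
$$v_T(F)\le F(S^+)+\frac\kappa{2\sqrt N}.\tag{11}$$

*The frozen reward.* For a $k$-set $S$, let $\bar S$ be obtained by clipping each $S_{(j)}$ to the interval $[S^+_{(j)},S^-_{(j)}]$. Coordinatewise minima and maxima of strictly increasing sequences are strictly increasing, so $\bar S$ is a $k$-set. Put $F_0(S)=F(\bar S)$. Then $F_0\le F(S^+)$.

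The set $\bar S$ agrees with $S$ on open cells, and its status on every other cell does not depend on $S$. Hence (2) and (3) give (6). Also, by (2),
$$|F(S)-F_0(S)|\le\kappa\sum_j\big(e_j^+(S)+e_j^-(S)\big),\tag{12}$$
where
$$e_j^+(S)=\big(\phi_j(S_{(j)})-\phi_j(S^+_{(j)})\big)_+,\qquad e_j^-(S)=\big(\phi_j(S^-_{(j)})-\phi_j(S_{(j)})\big)_+.$$

*An informed learner does not notice the freezing.* Take any learner with $T$ plays, and append its output as play $T'=T+1$. Then $\kappa^2T'\le2N$. Run it against $F_0$, with a uniform labeling and standard Gaussian noise.

By (5), $e_j^+(S)>\epsilon_u$ implies $S_{(j)}\le b_{j,u}$. This is impossible if $b_{j,u}<j$. Otherwise (10) forces $b'_{j,u}\ge j$, and $h(j,b'_{j,u})<2^{-u}$ by the definition of a barrier. Apply Lemma 12 with $m=b'_{j,u}$ and $m^*=b_{j,u}$.

Let $\mathcal E$ be the intersection of the resulting events over all $j$, all $u$ and both orientations. Then $\mathbb P(\mathcal E)\ge0.98$, and
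$$\mathbb P\big(\mathcal E,\ e_j^\pm(S_t)>\epsilon_u\big)\le6\cdot2^{-u}.$$
Since $e_j^\pm\le1=\epsilon_L$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e_j^\pm(S_t)^2\big]\le\epsilon_0^2+\sum_{u<L}6\cdot2^{-u}\epsilon_{u+1}^2\le\frac{12\Lambda}M.$$
With (12) and the Cauchy–Schwarz inequality, this gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F-F_0)^2(S_t)\big]\le\frac{48\kappa^2k^2\Lambda}M.$$
By Markov's inequality and the choice of $M$, with probability at least $0.96$ we have both
$$\sum_t(F-F_0)^2(S_t)\le I_0\qquad\text{and}\qquad F(S_{T'})\le F(S^+)+\frac\kappa{2\sqrt N}.$$
Apply Lemma 8 for each labeling and average. Against the true reward $F$, the same event has probability at least $e^{-\beta}(0.96-\xi)>1/2$. This proves (11).

*The merge.* Now let $S^+$ refer to the final library, which contains $\hat S$. This can only increase $F(S^+)$.

Suppose that $\phi_j(S^+_{(j)})-\phi_j(\hat S_{(j)})\ge M^{-1/2}$ for some $j$. Choose $S\in\mathcal L$ with $S_{(j)}=S^+_{(j)}$. The cells $(j,m)$ with $S_{(j)}\le m<\hat S_{(j)}$ are open. So in the last iteration, each of the best $j$ arms of $S$ beats $\hat S_{(j)}$. These verdicts were not new, so all $j$ arms precede $\hat S_{(j)}$ in the order and belong to $\hat S$. But $\hat S$ has only $j-1$ arms better than $\hat S_{(j)}$, a contradiction.

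By (1), therefore,
$$F(\hat S)\ge F(S^+)-\frac{\kappa k}{\sqrt M}\ge F(S^+)-\frac\kappa{2\sqrt N}.$$
Together with (11), this proves the theorem. ■

### A.7. Proof of Theorem 7

The idea is to hide one highly informative context among arms that are easy to sort. Only a learner that knows $F$ knows where to look.

**The family.** Let $\nu=n/2$, $\gamma=1/(6kn^2)$, $\alpha=\gamma/\kappa$ and $\Gamma=\min\{\kappa^2,\binom\nu{k-1}\}$. Fix a $(k-1)$-set $Z\subseteq(\nu,n]$. Call $S$ *special* if $S=[k]$, or if $S=Z+x$ for some $x\in[k]$. Define
$$F_{\rm ref}(S)=\frac1{2kn}\sum_{x\in S}\big(n-(x\vee\nu)\big),$$
$$F_Z(S)=F_{\rm ref}(S)+\alpha|S\cap[k]|+(\gamma-\alpha)\mathbf 1\{S\text{ is special}\}.$$
These values lie in $[0,1/2]$. The loss of a $(j,m)$-demotion is

- $0$ if $m<\nu$ and $m\ne k$;
- $\alpha$ or $\gamma$ if $m=k$;
- within $\gamma$ of $1/(2kn)$ if $m\ge\nu$.

Thus $F_Z$ is monotone with distortion at most $\kappa$. The set $[k]$ is better than every other set by at least $\gamma$.

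**An informed learner.** In any context, two arms of $[\nu]$ differ by at most $\gamma$, while every other pair differs by at least $1/(2kn)-\gamma$. Comparing all pairs therefore identifies $[\nu]$ and sorts the remaining arms in $O(k^2n^4\log n)$ plays. This locates $Z$.

The value of $Z+x$ is larger by $\gamma$ for $x\in[k]$ than for $x\in(k,\nu]$. Testing these sets identifies $[k]$. So for $T=\lceil C_1n\gamma^{-2}\ln n\rceil$ with a large constant $C_1$, we have $v_T(F_Z)=F_Z([k])$. Since $1/\sqrt T<\gamma$, the learner in the theorem must return exactly the optimal set.

**An uninformed learner.** Choose $Z$ uniformly. Independently, permute the labels of $[\nu]$ uniformly, keeping the other labels fixed. The optimal set of labels $S^*$ is then a uniform $k$-subset of $[\nu]$. As a function of the labels, $F_{\rm ref}$ does not depend on these choices.

For a fixed set of labels $S$, we have $\mathbb E|S\cap S^*|^2\le k^3/\nu$. Since $\nu\ge2k$, we also have
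$$\mathbb P(S\text{ is special})\le\max\left\{\frac1{\binom\nu k},\ \frac k{\nu\binom\nu{k-1}}\right\}\le\frac{2k}{\nu\binom\nu{k-1}}.$$
Therefore
$$\mathbb E\,(F_Z-F_{\rm ref})^2(S)\le\frac{(2k^3+4k)\gamma^2}{\nu\Gamma}\le\frac{3k^3\gamma^2}{\nu\Gamma}.\tag{13}$$

Suppose that the learner makes at most $B$ plays. Under $F_{\rm ref}$, its transcript is independent of $(Z,S^*)$. It therefore returns $S^*$ with probability at most $1/\binom\nu k\le1/6$.

By the chain rule and (13), the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{F_{\rm ref}}\|\mathbb P_{F_Z})$, averaged over $(Z,S^*)$, is at most $3Bk^3\gamma^2/(2\nu\Gamma)$. Pinsker's and Jensen's inequalities give
$$\frac12\le\frac16+\sqrt{\frac{3Bk^3\gamma^2}{4\nu\Gamma}}.$$
Hence
$$B\ge\frac{4\nu\Gamma}{27k^3\gamma^2}=\Omega\left(\frac{T\,\Gamma}{k^3\log n}\right).$$

**Strict monotonicity.** Add $\zeta\sum_{x\in S}(n-x)$ to $F_Z$, where $\zeta>0$. This adds $\zeta$ to the loss of every demotion, so it makes the reward strictly monotone without increasing the distortion. For sufficiently small $\zeta$, the informed learner still works, and (13) holds with $4$ in place of $3$, averaging over the whole random labeling. The conclusion is unchanged. ■
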